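# A SHORT CONVERGENCE PROOF FOR PEARL-PROX IN MULTIPLAYER FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yoon & Loizou (2025) proposed PEARL-Prox, a proximal method for multiplayer federated learning that reaches accuracy $\epsilon$ in $\mathcal O(\log\epsilon^{-1})$ communication rounds. They state its linear convergence in three forms: for exact proximal steps, for steps with general errors, and for an SGD inner loop. We derive the theory from one elementary inequality for a single round. The exact and SGD guarantees follow at full strength, the latter with a noise term smaller by a factor of at least $2\kappa$, where $\kappa$ is the condition number. The SGD proof never refers to the proximal point and uses no convergence theorem for SGD. The guarantee for general errors is false as printed, as a quadratic game shows. We prove it with the printed tolerance for centered errors, and with a sharp corrected tolerance for arbitrary errors.

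## 1 INTRODUCTION

Multiplayer federated learning (MpFL) treats clients as players who have their own objectives and seek an equilibrium while communicating rarely (Yoon et al., 2025). If the players optimize for too long against outdated opponents, the joint action can diverge. PEARL-Prox (Yoon & Loizou, 2025; henceforth YL) prevents this *player drift* by penalizing each player's displacement during a round.

The main result of YL is the linear convergence of this method, and theirs is the only proof we know. It has three stages. The exact method (YL Theorem 4.4) is analyzed with a free parameter, which is optimized at the end and checked against a sign condition. The calculation is then repeated with errors and a second parameter (YL Theorem 4.7). Finally, a convergence theorem for SGD bounds those errors (YL Corollary 4.8), which gives the communication complexity.

Our observation is that the distance to the proximal point need not be estimated. A round makes progress whenever its displacement is short and is, on average, close to a multiple of the joint gradient. Both properties can be read from the update rule, for the exact step and for SGD alike.

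### 1.1 MAIN CONTRIBUTIONS

⋄ **One inequality for a round.** Lemma 3.4 turns these two properties into progress toward the equilibrium. Its proof expands one square and has no parameter to optimize.

⋄ **Short proofs at full strength.**

- YL Theorem 4.4 follows from the lemma and the optimality condition, with identical constants (Theorem 3.5).
- YL Corollary 4.8 follows from the lemma and one induction, with a smaller noise term (Corollary 3.9). The theory of inexact steps is not used.

⋄ **The correct tolerance for general errors.** YL Theorem 4.7 cannot be proved as printed, because its hypotheses allow divergence (Proposition 4.1). We obtain its conclusion under a sharp corrected hypothesis, by a short perturbation of the exact step (Theorem 3.7).

## 2 MPFL: FORMULATION AND RELATED ANALYSES

### 2.1 FORMULATION AND NOTATIONS

Player $i\in[n]$ controls $x_i\in\mathbb R^{d_i}$ and has the cost $f_i(x_i;x_{-i})=\mathbb E_{\xi_i}[f_{i,\xi_i}(x_i;x_{-i})]$, where $x_{-i}$ lists the other actions. At an equilibrium $x^\star$, every $x_i^\star$ minimizes $f_i(\cdot;x^\star_{-i})$. The joint gradient at $x=(x_1,\dots,x_n)$ is
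$$F(x)=(F_1(x),\dots,F_n(x)),\qquad F_i(x)=\nabla_{x_i}f_i(x_i;x_{-i}).$$

In round $p$ of PEARL-Prox, the players receive $x^p$, and player $i$ works on
$$\underset{y_i}{\text{minimize}}\quad f_i(y_i;x^p_{-i})+\frac\lambda2\|y_i-x_i^p\|^2. \tag{1}$$
Let $\tilde x_i^{p+1}$ be the minimizer. There are three versions of the update.

- **Exact:** $x_i^{p+1}=\tilde x_i^{p+1}$.
- **Inexact:** $x_i^{p+1}=\tilde x_i^{p+1}+v_i^p$ for a random error $v_i^p$.
- **SGD:** $x_i^{p+1}$ is the result of $\tau$ stochastic gradient steps on (1), started at $x_i^p$, with step size $\gamma$ and fresh samples.

### 2.2 CLOSELY RELATED ANALYSES: SIMILARITIES AND DIFFERENCES

**The original analysis.** For the exact method we use the same ingredients as YL: the squared distance to $x^\star$, smoothness, and the classical bound on the length of a proximal step. That bound is their Lemma 4.6, which we reprove in one line. We bound all error terms directly by multiples of a single quantity, which removes the parameter optimization and the sign check. For SGD our route is different, since we bypass both the proximal point and the inexact theorem.

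**Local gradient methods for games.** Loizou et al. (2021) analyzed gradient play under quasi-strong monotonicity and cocoercivity around the solution, and Yoon et al. (2025) extended that analysis to the local steps of PEARL-SGD. The view of a whole round as a perturbed gradient step comes from this line of work. Balani et al. (2026, Assumption 4.1) isolate a one-round inequality of the same shape as the conclusion of our lemma. They verify it for unregularized methods with $\gamma=\mathcal O(1/\tau)$. Here the regularizer makes the estimates uniform in $\tau$.

**Proximal best responses.** Update (1) is known in game theory as the proximal best response (Facchinei & Pang, 2009). Lei et al. (2017) compare inexact responses with exact ones under a contraction hypothesis, and Theorem 3.7 makes the same comparison. Latafat et al. (2026) work with the gradient operator with frozen opponents, as we do, and design corrected methods for monotone games.

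## 3 PEARL-PROX: A SHORT ANALYSIS

We state the results here. Complete proofs are in Appendix A.

### 3.1 THEORETICAL ASSUMPTIONS

The assumptions are those of YL.

**Assumption 3.1.** Each $f_i(\cdot;x_{-i})$ is convex and $L_i$-smooth, for every $x_{-i}$.

**Assumption 3.2.** There are an equilibrium $x^\star$ and $\mu,\ell>0$ such that, for all $x$,
$$\mu\|x-x^\star\|^2\le\langle F(x),x-x^\star\rangle,\qquad \|F(x)\|^2\le\ell\,\langle F(x),x-x^\star\rangle .$$

YL Assumption 4.2 misprints $\ell$ on the other side of the second inequality. The form above is the one used in their proofs and in Yoon et al. (2025).

**Assumption 3.3.** The stochastic gradient $\nabla_{x_i}f_{i,\xi_i}$ is unbiased and has variance at most $\sigma_i^2$ at every point.

Throughout, we write
$$L=\max_iL_i,\qquad\kappa=\frac\ell\mu,\qquad\sigma^2=\sum_i\sigma_i^2,\qquad\Lambda=\ell+2L\sqrt\kappa .$$
By Cauchy–Schwarz, $\mu\|x-x^\star\|\le\|F(x)\|\le\ell\|x-x^\star\|$, so $\mu\le\ell$. The constant $\Lambda$ comes from the following lemma.

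**Lemma 3.4.** Let Assumption 3.2 hold. Fix $x$, $\lambda>0$, $\theta\in\mathbb R$ and $S\ge s:=\langle F(x),x-x^\star\rangle$, and put $B=\sqrt{\ell S}/\lambda$. If a random vector $d$ satisfies
$$\mathbb E\|d\|^2\le B^2\qquad\text{and}\qquad\|\lambda\,\mathbb Ed-\theta F(x)\|\le LB, \tag{2}$$
then
$$\mathbb E\|x-d-x^\star\|^2\le\|x-x^\star\|^2-\frac{2\theta s}\lambda+\frac{\Lambda S}{\lambda^2}.$$

The exact step satisfies (2) with $\theta=1$ and $S=s$. The SGD loop satisfies it with $\theta=1-(1-\gamma\lambda)^\tau$ and $S=s+\gamma\lambda\sigma^2/\ell$.

### 3.2 CONVERGENCE WITH EXACT STEPS

**Theorem 3.5** (YL Theorem 4.4)**.** Let Assumptions 3.1 and 3.2 hold, let $\lambda>\Lambda/2$, and put $\zeta_0=1-\frac{\Lambda}{2\lambda}$. The exact method satisfies
$$\|x^R-x^\star\|^2\le\Big(1-\frac{2\mu\zeta_0}\lambda\Big)^R\|x^0-x^\star\|^2 .$$

Since $\Lambda\ge\mu$, the contraction factor is at least $(1-\mu/\lambda)^2\ge0$. The factors below are no smaller, so all our recursions can be iterated.

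### 3.3 CONVERGENCE WITH INEXACT STEPS

**Assumption 3.6.** There are constants $\delta_i^p,\epsilon_i^p\ge0$ such that
$$\mathbb E\big[\|v_i^p\|^2\,\big|\,x^p\big]\le\delta_i^p\|F_i(x^p)\|^2+\epsilon_i^p .$$

This is YL Assumption 4.5, conditioned on the joint action as in their proof.

**Theorem 3.7** (YL Theorem 4.7, corrected)**.** Let Assumptions 3.1, 3.2 and 3.6 hold. Let $\lambda>2(\ell+L\sqrt\kappa)=\Lambda+\ell$, and put $\zeta_1=1-\frac{\Lambda+\ell}\lambda$. Suppose that either

- **(a)** $\delta_i^p\le\frac1{4\kappa\lambda^2}$ for all $i,p$; or
- **(b)** $\delta_i^p\le\frac1{\lambda\ell}$ and $\mathbb E[v_i^p\mid x^p]=0$ for all $i,p$.

Then
$$\mathbb E\|x^R-x^\star\|^2\le\Big(1-\frac{\mu\zeta_1}\lambda\Big)^R\|x^0-x^\star\|^2+\Big(1+\frac{2\lambda}\mu\Big)\sum_{p=0}^{R-1}\Big(1-\frac{\mu\zeta_1}\lambda\Big)^{R-p-1}\sum_{i=1}^n\epsilon_i^p. \tag{3}$$

**Remark.** YL assert (3), with $2+2\lambda/\mu$ in place of $1+2\lambda/\mu$, whenever $\delta_i^p\le\frac1{4\lambda\ell}$. Part (b) confirms this for centered errors. Section 4 shows that it fails for biased errors, and that the constant $\frac14$ in (a) cannot be increased.

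### 3.4 SGD INNER LOOP: CONVERGENCE & COMMUNICATION EFFICIENCY

The next result is independent of Theorems 3.5 and 3.7.

**Theorem 3.8.** Let Assumptions 3.1–3.3 hold. Let $\lambda>\Lambda/2$ and $0<\gamma\le\frac1{\lambda+L}$, and suppose that $\zeta_2:=\zeta_0-(1-\gamma\lambda)^\tau>0$. The SGD version satisfies
$$\mathbb E\|x^R-x^\star\|^2\le\Big(1-\frac{2\mu\zeta_2}\lambda\Big)^R\|x^0-x^\star\|^2+\frac\Lambda\ell\cdot\frac{\gamma\sigma^2}{2\mu\zeta_2}.$$

Thus SGD admits the same range of $\lambda$ as the exact method, and its contraction factor tends to the exact one as $\tau\to\infty$. The parameters of YL are a special case.

**Corollary 3.9** (YL Corollary 4.8, strengthened)**.** Let Assumptions 3.1–3.3 hold, and let $\lambda>2(\ell+L\sqrt\kappa)$, $\tau\ge16(1+L/\lambda)^2$ and $\gamma=\frac{2\log\tau}{\lambda\tau}$. Then
$$\mathbb E\|x^R-x^\star\|^2\le\Big(1-\frac{\mu\zeta_1}\lambda\Big)^R\|x^0-x^\star\|^2+\frac\Lambda\ell\cdot\frac{2\sigma^2\log\tau}{\mu\zeta_1\lambda\tau}. \tag{4}$$

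YL have $2+2\lambda/\mu$ in place of $\Lambda/\ell$. Their bound follows from (4), because
$$\frac\Lambda\ell<\frac\lambda\ell<\frac1{2\kappa}\Big(2+\frac{2\lambda}\mu\Big).$$

**Communication efficiency.** Take $\lambda=4(\ell+L\sqrt\kappa)$, so that $\zeta_1=\frac12$. The last term of (4) is at most $\frac{4\sigma^2\log\tau}{\mu\ell\tau}$. Mean squared error $\epsilon$ is therefore reached with
$$R=\Big\lceil\frac{8(\ell+L\sqrt\kappa)}\mu\log\frac{2\|x^0-x^\star\|^2}\epsilon\Big\rceil\ \text{ rounds of }\ \tau=\tilde{\mathcal O}\Big(1+\frac{\sigma^2}{\mu\ell\epsilon}\Big)\ \text{ local steps}.$$

## 4 QUADRATIC EXAMPLES

**Divergence under the printed tolerance.** Let $f_i=x_i^2/2$, so that $\mu=\ell=L=1$, and take $\lambda=9$. The errors $v_i^p=x_i^p/6$ satisfy Assumption 3.6 with $\delta_i^p=\frac1{36}=\frac1{4\lambda\ell}$ and any constant $\epsilon_i^p$. YL Theorem 4.7 then predicts bounded iterates. However,
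$$x^{p+1}=\Big(\frac9{10}+\frac16\Big)x^p=\frac{16}{15}\,x^p .$$

**Sharpness of the corrected tolerance.** Adding a rotation gives examples with every condition number.

**Proposition 4.1.** Let $0<\mu\le\min\{\ell,L\}$. There is a two-player quadratic game satisfying Assumptions 3.1 and 3.2 with these constants for which the following hold.

1. For every $\lambda>\Lambda+\ell$, errors with $\delta_i^p=\frac1{\kappa\lambda^2}<\frac1{4\lambda\ell}$ and $\epsilon_i^p=0$ can make the iterates diverge.
2. For every $c>\frac12$ and all sufficiently large $\lambda$, errors with $\delta_i^p=\frac{c^2}{\kappa\lambda^2}$ can violate (3).

**Source of the discrepancy.** In YL Appendix B.3, the expectation of $\beta^{-1}\|v_i^p\|^2$ should contribute the term $\beta^{-1}\delta_i^p\|F_i(x^p)\|^2$, which is omitted. With that term restored, their calculation requires $\delta_i^p\le\frac1{4\kappa\lambda(\lambda+\mu)}$, a case covered by Theorem 3.7(a).

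Their estimate for SGD is $\delta_i^p=(\lambda\tau)^{-2}$, which meets the corrected tolerance only if $\tau\ge2\sqrt\kappa$. Repairing their argument in this way would therefore add a hypothesis to YL Corollary 4.8. The direct proof needs no such hypothesis.

## 5 CONCLUSION

The convergence of PEARL-Prox rests on two bounds for the displacement in one round, one on its second moment and one on its mean. They give the exact and SGD guarantees of YL in full, without measuring how well SGD solves the local problems. Arbitrary errors need a smaller tolerance than was originally stated, and we have determined it. We have not addressed whether the threshold $\lambda>\Lambda/2$ is optimal.

## A PROOFS FOR SECTION 3

Translate so that $x^\star=0$. Fix a round, condition on $x=x^p$, and write $F=F(x)$ and $s=\langle F,x\rangle$. Assumption 3.2 reads
$$\mu\|x\|^2\le s,\qquad\|F\|^2\le\ell s. \tag{5}$$
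The function $\phi(y)=\sum_if_i(y_i;x_{-i})$ is convex and $L$-smooth, and $\nabla\phi(x)=F$. Hence $W(d):=F-\nabla\phi(x-d)$ satisfies
$$\|W(d)\|\le L\|d\|,\qquad\langle W(d),d\rangle\ge\tfrac1L\|W(d)\|^2\ge0. \tag{6}$$
The second inequality is the cocoercivity of the gradient of a smooth convex function (Nesterov, 2004, Theorem 2.1.5). It is the only outside result we use. Theorems 3.5 and 3.7 need only the sign $\langle W(d),d\rangle\ge0$ from it.

### A.1 PROOF OF LEMMA 3.4

By (2) and Cauchy–Schwarz,
$$\mathbb E\|x-d\|^2=\|x\|^2-2\langle\mathbb Ed,x\rangle+\mathbb E\|d\|^2\le\|x\|^2-\frac{2\theta s}\lambda+\frac{2LB\|x\|}\lambda+B^2 .$$
Since $\|x\|\le\sqrt{S/\mu}$, the last two terms total at most $(2L\sqrt\kappa+\ell)S/\lambda^2$. ∎

### A.2 PROOF OF THEOREM 3.5

Write the exact step as $\tilde x=x-d$. The optimality condition for (1) is
$$\lambda d+W(d)=F.$$
Pairing it with $d$ gives $\lambda\|d\|\le\|F\|\le\sqrt{\ell s}$. Also, $\|\lambda d-F\|=\|W(d)\|\le L\|d\|$. So (2) holds with $\theta=1$ and $S=s$, and Lemma 3.4 gives
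$$\|\tilde x\|^2\le\|x\|^2-\frac{2\zeta_0}\lambda\,s\le\Big(1-\frac{2\mu\zeta_0}\lambda\Big)\|x\|^2. \tag{7}$$
Iterate over the rounds. ∎

### A.3 PROOF OF THEOREM 3.7

Let $v=(v_i^p)_i$ and $\epsilon=\sum_i\epsilon_i^p$. In case (a), (5) gives $\mathbb E\|v\|^2\le\frac{\mu s}{4\lambda^2}+\epsilon$. We have $2\langle\tilde x,v\rangle\le\frac\mu{2\lambda}\|\tilde x\|^2+\frac{2\lambda}\mu\|v\|^2$, and $\mu\|\tilde x\|^2\le s$ by (7) and (5). Using $\mu\le\ell$, we obtain
$$\mathbb E\|\tilde x+v\|^2-\|\tilde x\|^2\le\frac s{2\lambda}+\Big(1+\frac{2\lambda}\mu\Big)\Big(\frac{\mu s}{4\lambda^2}+\epsilon\Big)\le\Big(1+\frac\ell\lambda\Big)\frac s\lambda+\Big(1+\frac{2\lambda}\mu\Big)\epsilon .$$
In case (b), the left side equals $\mathbb E\|v\|^2\le s/\lambda+\epsilon$, so the final bound holds again.

Add the first inequality of (7). Since $2\zeta_0-1-\ell/\lambda=\zeta_1>0$ and $s\ge\mu\|x\|^2$,
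$$\mathbb E\|x^{p+1}\|^2\le\Big(1-\frac{\mu\zeta_1}\lambda\Big)\|x\|^2+\Big(1+\frac{2\lambda}\mu\Big)\epsilon .$$
Take total expectations and iterate. ∎

### A.4 PROOF OF THEOREM 3.8

Let $x-d_k$ be the joint action after $k$ local steps, and put $q=1-\gamma\lambda\in[\gamma L,1)$. Then $d_0=0$ and
$$d_{k+1}=qd_k-\gamma W(d_k)+\gamma F+\gamma z_k, \tag{8}$$
where, given the past, the noise $z_k$ has mean zero and second moment at most $\sigma^2$. We verify (2) for $d_\tau$ with
$$\theta=1-q^\tau,\qquad S=s+\frac{\gamma\lambda\sigma^2}\ell,\qquad B^2=\frac{\ell s}{\lambda^2}+\frac{\gamma\sigma^2}\lambda .$$

*Second moment.* Expanding the square and using (6) with $\gamma L\le q$ gives $\|qd-\gamma W(d)\|\le q\|d\|$. Since $\gamma=(1-q)/\lambda$, convexity of the square and (5) yield
$$\mathbb E\|d_{k+1}\|^2\le\mathbb E\Big(q\|d_k\|+(1-q)\frac{\|F\|}\lambda\Big)^2+\gamma^2\sigma^2\le q\,\mathbb E\|d_k\|^2+(1-q)B^2 .$$
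By induction, $\mathbb E\|d_k\|^2\le B^2$ for all $k$.

*Mean.* Unrolling (8) gives
$$\lambda\,\mathbb Ed_\tau=\sum_{k=0}^{\tau-1}(1-q)q^{\tau-1-k}\big(F-\mathbb EW(d_k)\big).$$
The weights sum to $\theta\le1$, and $\|\mathbb EW(d_k)\|\le L\,\mathbb E\|d_k\|\le LB$. Hence $\|\lambda\,\mathbb Ed_\tau-\theta F\|\le LB$.

Now apply Lemma 3.4. Since $2\theta-\Lambda/\lambda=2\zeta_2>0$ and $s\ge\mu\|x\|^2$,
$$\mathbb E\|x^{p+1}\|^2\le\Big(1-\frac{2\mu\zeta_2}\lambda\Big)\|x\|^2+\frac{\Lambda\gamma\sigma^2}{\ell\lambda}.$$
Take total expectations, iterate, and sum the geometric series. ∎

### A.5 PROOF OF COROLLARY 3.9

From $\log\tau\le\sqrt\tau$ we get $\gamma\le\frac2{\lambda\sqrt\tau}\le\frac1{2(\lambda+L)}$. Also $(1-\gamma\lambda)^\tau\le e^{-\gamma\lambda\tau}=\tau^{-2}\le\frac12$, so $2\zeta_2\ge1-\Lambda/\lambda\ge\zeta_1>0$. Theorem 3.8 now gives (4). ∎

## B PROOF OF PROPOSITION 4.1

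Let $x_1,x_2\in\mathbb R^2\cong\mathbb C$, put $b=\sqrt{\mu(\ell-\mu)}$, and use the real inner product to define
$$f_1=\frac\mu2\|x_1\|^2+b\langle x_1,x_2\rangle,\qquad f_2=\frac\mu2\|x_2\|^2-b\langle x_1,x_2\rangle .$$
Then $F(x)=(\mu x_1+bx_2,\ \mu x_2-bx_1)$, so $\langle F(x),x\rangle=\mu\|x\|^2$ and $\|F(x)\|^2=\mu\ell\|x\|^2$. Both assumptions hold with $x^\star=0$, and the exact step is $\tilde x=x-F(x)/(\lambda+\mu)$.

Start at a nonzero point of the complex line $x_2=\mathrm ix_1$. On this line $F(x)=(\mu+\mathrm ib)x$, so $\|F_j(x)\|^2=\mu\ell\|x_j\|^2$ for each player $j$. The errors $v^p=\frac{c\mu}\lambda x^p$ therefore satisfy Assumption 3.6 with $\delta_j^p=\frac{c^2}{\kappa\lambda^2}$ and $\epsilon_j^p=0$. The iterates stay on the line and obey
$$x^{p+1}=mx^p,\qquad m=1+\frac{c\mu}\lambda-\frac{\mu+\mathrm ib}{\lambda+\mu},\qquad\operatorname{Re}m>1-\frac{(1-c)\mu}\lambda .$$

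For $c=1$ we get $|m|>1$. Moreover, $\lambda>\Lambda+\ell\ge4\mu$ gives $\frac1{\kappa\lambda^2}<\frac1{4\lambda\ell}$. This proves part 1.

For $c>\frac12$, we have $\zeta_1\ge2(1-c)$ for all large $\lambda$, because $\zeta_1\to1$. Then
$$|m|^2\ge2\operatorname{Re}m-1>1-\frac{2(1-c)\mu}\lambda\ge1-\frac{\mu\zeta_1}\lambda,$$
so (3) fails at $R=1$. This proves part 2. If the $\epsilon_j^p$ are required to be positive, as in YL, the same failure occurs once $\|x^0\|$ is large enough. ∎
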